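# A short proof of a priori error estimates of the Crank-Nicolson finite element method for parabolic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control problem; Parabolic equation; Finite element method; Crank-Nicolson

**Abstract.** Zhang, Zhao and Hou stated error bounds for a Crank-Nicolson finite element discretization of a box-constrained parabolic control problem with smooth state and adjoint state. We derive these bounds from one energy identity and one approximation lemma. With mesh size $h$ and time step $k$, variational discretization has order $h^2+k^2$. Piecewise linear controls have the improved order $h^{3/2}+k^2$, with no assumption on the active set, provided the optimal control vanishes on the boundary and is the truncation of a function in $C([0,T];H^2)$. Both results use a condition on the control in time, which holds if $u\in H^2(0,T;L^2)$. The original statements omit this condition. We show that it is necessary and sufficient for the control estimates, and that it can fail. Without it, the same orders hold for the adjoint state, for the control at the time midpoints and, up to a logarithm, for the state.

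## 1. Introduction

Heating and diffusion processes are usually controlled subject to pointwise bounds. The bounds create kinks in the optimal control, and these kinks are the main difficulty in the analysis of second order methods.

For elliptic problems, Hinze [1] obtained order $h^2$ by variational discretization. For piecewise linear controls, Rösch [2] and Becker and Vexler [3] obtained order $h^{3/2}$ under structural assumptions on the optimal control. Gaspoz, Kreuzer, Veeser and Wollner [4] proved quasi-best approximation results by treating the optimality system as one coupled problem.

For parabolic problems, Meidner and Vexler [5] analysed space-time finite elements with control constraints. Variants of the Crank-Nicolson scheme were studied in [6–8], and a finite volume element version in [9]. The closest work is that of Zhang, Zhao and Hou [10]. Their Theorems 3.6–3.9 give the order $h^2+k^2$ for variational discretization and $h^{3/2-1/s}+k^2$ for piecewise linear controls, where $s<\infty$ in two dimensions and $s\le 6$ in three. Their argument uses three auxiliary state–adjoint pairs, two Gronwall lemmas and five preliminary theorems. Each control discretization then has its own estimate, the second under an assumption on the active set.

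In this paper we compare the discrete optimality system directly with the Ritz projection of the exact one. A single energy identity bounds all three errors for any closed convex set of discrete controls. The control discretization enters only through the difference of two $L^2$ projections. This difference is zero for variational discretization, and one integration by parts shows that it is $O(h^{3/2})$ for piecewise linear controls.

The tools have precedents. Comparison with the Ritz projection is due to Wheeler [11]. Testing each error equation with the other error is the usual source of coercivity in optimality systems [1,4,10]. Truncations are classical test functions [12]. Lemma 3.2 and inequality (4.3) below are discrete relatives of known regularity properties of the positive part of a function [13,14], and comparison at midpoints is familiar from [15].

We consider the problem

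$$\min_{u\in U_{ad}}\ \frac12\|y-y_d\|^2_{L^2(0,T;L^2(\Omega))}+\frac\alpha2\|u\|^2_{L^2(0,T;L^2(\Omega))}\tag{1.1}$$

subject to

$$y_t-\Delta y=f+Bu\ \text{ in }\Omega\times(0,T],\qquad y=0\ \text{ on }\Gamma\times(0,T],\qquad y(0)=y_0.\tag{1.2}$$

Here $\Omega$ is a bounded convex polygon or polyhedron with boundary $\Gamma$, $\alpha>0$, and $U_{ad}$ is defined by $u_a\le u\le u_b$ with constants $u_a<u_b$. As in the scheme and proofs of [10], $B$ is a bounded linear operator on $L^2(\Omega)$, applied at each time.

Two hypotheses that are used in the proofs of [10], but are not listed in its theorems, are made explicit here. Assumption 2.2 concerns the control in time, and the control estimates are false without it. Assumption 3.1 concerns the control in space. It is needed only for piecewise linear controls and is automatic for $B=I$.

Section 2 describes the scheme. Section 3 contains the whole proof. Section 4, on which that proof does not depend, shows what happens without Assumption 2.2.

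## 2. Optimal control problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $a(v,w)=(\nabla v,\nabla w)$. The $L^2$ projection onto $\mathcal K=\{v\in L^2(\Omega):u_a\le v\le u_b\}$ is $\Pi v=\max\{u_a,\min\{u_b,v\}\}$. The solution of (1.1)–(1.2) is characterized by the standard optimality system: for all $v\in H_0^1(\Omega)$,

$$(y_t,v)+a(y,v)=(f+Bu,v),\qquad y(0)=y_0,\tag{2.1}$$

$$-(p_t,v)+a(p,v)=(y-y_d,v),\qquad p(T)=0,\tag{2.2}$$

$$u=\Pi q,\qquad q:=-\alpha^{-1}B^*p.\tag{2.3}$$

The following assumption is in force throughout. It is weaker than [10, Assumption 2.2], which asks for $H^2(0,T;H^2(\Omega))$ in place of $H^1(0,T;H^2(\Omega))$.

**Assumption 2.1.** $y,p\in H^3(0,T;L^2(\Omega))\cap H^1(0,T;H^2(\Omega)\cap H_0^1(\Omega))$.

In particular $u,f,y_d\in C([0,T];L^2(\Omega))$, and (2.1)–(2.3) hold at every time.

Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions on a quasi-uniform simplicial mesh with maximal diameter $h$. Let $R_h$ be the Ritz projection, defined by $a(R_hv-v,v_h)=0$ for all $v_h\in V_h$. Let $I_h$ be nodal interpolation, with no boundary condition imposed. We use the textbook estimates [16]

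$$\|v-I_hv\|+h\|\nabla(v-I_hv)\|\le Ch^2\|v\|_{H^2},\qquad \|v-R_hv\|\le Ch^2\|v\|_{H^2},\tag{2.4}$$

the first for $v\in H^2$ and the second for $v\in H^2\cap H^1_0$. Constants $C$ never depend on $h$ or $k$.

Let $k=T/N$, $t_n=nk$ and $v^n=v(t_n)$. For $1\le n\le N$ put

$$d_tv^n=\frac{v^n-v^{n-1}}k,\qquad \bar v^n=\frac{v^n+v^{n-1}}2,\qquad \hat v^n=v(t_n-k/2).$$

For sequences, let $\langle v,w\rangle=k\sum_{n=1}^N(v^n,w^n)$ and $\|v\|_k^2=\langle v,v\rangle$. The control error in [10] is measured by $|||v|||=\|\bar v\|_k$. Telescoping gives

$$\langle d_tv,\bar w\rangle+\langle\bar v,d_tw\rangle=(v^N,w^N)-(v^0,w^0).\tag{2.5}$$

Taylor's formula gives $\|\bar v-\hat v\|_k\le Ck^2\|v_{tt}\|_{L^2(L^2)}$ and $\|d_tv-\overline{v_t}\|_k\le Ck^2\|v_{ttt}\|_{L^2(L^2)}$. Since $d_tv^n$ is the mean of $v_t$ over $(t_{n-1},t_n)$, (2.4) gives $\|d_t(R_hv-v)\|_k\le Ch^2\|v_t\|_{L^2(H^2)}$. Therefore

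$$\|d_tR_hv-\overline{v_t}\|_k+\|R_h\bar v-\bar v\|_k+\|\bar v-\hat v\|_k\le C(h^2+k^2)\qquad\text{for }v\in\{y,p\}.\tag{2.6}$$

Let $\mathcal K_h\subset L^2(\Omega)$ be nonempty, closed and convex. The two cases of interest are $\mathcal K_h=\mathcal K$ and $\mathcal K_h=\mathcal K\cap V_h$. The $L^2$ projection $\Pi_h$ onto $\mathcal K_h$, like every projection onto a closed convex set, satisfies

$$\|\Pi_hv-\Pi_hw\|^2\le(\Pi_hv-\Pi_hw,\,v-w).\tag{2.7}$$

In particular it is nonexpansive.

The scheme of [10] reads as follows: $Y^n,P^n\in V_h$ and, for all $v\in V_h$ and $1\le n\le N$,

$$(d_tY^n,v)+a(\bar Y^n,v)=(\bar f^n+B\bar U^n,v),\qquad Y^0=R_hy_0,\tag{2.8}$$

$$-(d_tP^n,v)+a(\bar P^n,v)=(\bar Y^n-\bar y_d^n,v),\qquad P^N=0,\tag{2.9}$$

$$\bar U^n=\Pi_h(-\alpha^{-1}B^*\bar P^n).\tag{2.10}$$

Equation (2.10) is the discrete variational inequality in projection form. The leading minus sign in (2.9) is missing from [10, (2.8)], but is used in the proofs there. Only the averages $\bar U^n$ enter the scheme and the error norm, so we regard them as the control unknowns. Then (2.8)–(2.10) is the optimality system of a strictly convex quadratic problem and has a unique solution.

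**Assumption 2.2.** The sequence $\rho=\bar u-\hat u$ satisfies $\|\rho\|_k\le Ck^2$.

This holds if $u\in H^2(0,T;L^2(\Omega))$, a regularity that the proof of [10, Theorem 3.8] uses explicitly.

## 3. Error estimates for the optimal control problems

We begin with the stability of the time stepping.

**Lemma 3.1.** *Let $\phi^n\in V_h$ satisfy $\pm(d_t\phi^n,v)+a(\bar\phi^n,v)=(g^n,v)$ for all $v\in V_h$ and $1\le n\le N$. Let $\phi^0=0$ for the upper sign and $\phi^N=0$ for the lower sign. Then $\max_n\|\phi^n\|\le\sqrt T\,\|g\|_k$.*

**Proof.** For the upper sign, $v=\bar\phi^n$ gives
$$\|\phi^n\|^2-\|\phi^{n-1}\|^2\le k\|g^n\|\,(\|\phi^n\|+\|\phi^{n-1}\|).$$
Hence $\|\phi^n\|\le\|\phi^{n-1}\|+k\|g^n\|$. Sum and apply the Cauchy-Schwarz inequality. For the lower sign, reverse time. $\square$

The next theorem covers every choice of $\mathcal K_h$. Put

$$\varepsilon=h^2+k^2+\|\Pi_h\hat q-\Pi\hat q\|_k.$$

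**Theorem 3.1.** *Under Assumption 2.1,*

$$\|\hat u-\bar U\|_k+\max_{0\le n\le N}\big(\|y^n-Y^n\|+\|p^n-P^n\|\big)\le C(\varepsilon+\|B\rho\|_k).\tag{3.1}$$

*Consequently $|||u-U|||\le C(\varepsilon+\|\rho\|_k)$.*

**Proof.** Set

$$e=Y-R_hy,\qquad z=P-R_hp,\qquad w=\Pi_h(-\alpha^{-1}B^*R_h\bar p),\qquad \xi=\bar U-w.$$

Then $e^0=z^N=0$. Since $\Pi_h$ is nonexpansive and $\hat u=\Pi\hat q$, (2.6) gives

$$\|w-\hat u\|_k\le C\|R_h\bar p-\hat p\|_k+\|\Pi_h\hat q-\Pi\hat q\|_k\le C\varepsilon.\tag{3.2}$$

Average (2.1) and (2.2) over the two times $t_{n-1},t_n$, and subtract them from (2.8) and (2.9). For $v\in V_h$ we obtain

$$(d_te^n,v)+a(\bar e^n,v)=(B\xi^n+r^n,v),\tag{3.3}$$

$$-(d_tz^n,v)+a(\bar z^n,v)=(\bar e^n+\sigma^n,v),\tag{3.4}$$

where

$$r=B(w-\hat u)-B\rho+\overline{y_t}-d_tR_hy,\qquad \sigma=R_h\bar y-\bar y+d_tR_hp-\overline{p_t}.$$

By (2.6) and (3.2),

$$\|r+B\rho\|_k+\|\sigma\|_k\le C\varepsilon.\tag{3.5}$$

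Test (3.3) with $\bar z^n$ and (3.4) with $\bar e^n$, subtract, and sum over $n$. The terms in $a$ cancel, and the time differences sum to zero by (2.5). This leaves the identity

$$\langle B\xi+r,\bar z\rangle=\langle\bar e+\sigma,\bar e\rangle.$$

By (2.7) and (2.10), $\alpha\|\xi\|_k^2\le-\langle B\xi,\bar z\rangle$. Hence

$$\alpha\|\xi\|_k^2+\|\bar e\|_k^2\le\langle r,\bar z\rangle-\langle\sigma,\bar e\rangle.\tag{3.6}$$

Lemma 3.1 applied to (3.4) gives $\|\bar z\|_k\le T\|\bar e+\sigma\|_k$. Young's inequality and (3.5) now yield

$$\|\xi\|_k+\|\bar e\|_k\le C(\|r\|_k+\|\sigma\|_k)\le C(\varepsilon+\|B\rho\|_k).$$

By Lemma 3.1, the same bound holds for $\max_n\|e^n\|$ and $\max_n\|z^n\|$. Adding (3.2) and the Ritz errors (2.4) proves (3.1). The last assertion follows from $\bar u=\hat u+\rho$. $\square$

### 3.1. Variational discretization

The following theorem gives the estimates of [10, Theorems 3.6 and 3.7].

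**Theorem 3.2.** *Let $\mathcal K_h=\mathcal K$. Under Assumptions 2.1 and 2.2,*

$$|||u-U|||+\max_{0\le n\le N}\big(\|y^n-Y^n\|+\|p^n-P^n\|\big)\le C(h^2+k^2).$$

**Proof.** Apply Theorem 3.1 with $\Pi_h=\Pi$. $\square$

### 3.2. Piecewise linear control discretization

Now let $\mathcal K_h=\mathcal K\cap V_h$. This set is nonempty exactly when $u_a\le0\le u_b$, which we therefore assume. If $B$ is merely bounded on $L^2(\Omega)$, then $u$ can have jumps in space, so some spatial regularity is required.

**Assumption 3.1.** $q\in C([0,T];H^2(\Omega))$, and $u=0$ on $\Gamma\times[0,T]$.

This follows from Assumption 2.1 if $B^*$ is bounded on $H^2\cap H_0^1$, in particular if $B=I$. The proof of [10, Theorem 3.8] relies on these properties when it bounds second derivatives of $B^*p$ by those of $p$, and when it takes the interpolant of $u$ as an element of $V_h$.

**Lemma 3.2.** *If $q\in H^2(\Omega)$ and $\Pi q=0$ on $\Gamma$, then $\|\Pi_hq-\Pi q\|\le Ch^{3/2}\|q\|_{H^2}$.*

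**Proof.** Let $g=I_hq$. Both projections are nonexpansive, so by (2.4) it suffices to bound $\|\Pi_hg-\Pi g\|$.

The function $v=I_h\Pi g$ belongs to $\mathcal K_h$. Since $\Pi_hg\in\mathcal K$, we have $(\Pi_hg-\Pi g,\Pi g-g)\ge0$, and thus

$$\|\Pi_hg-\Pi g\|^2\le\|\Pi_hg-g\|^2-\|\Pi g-g\|^2\le\int_\Omega\big(|v-g|^2-|\Pi g-g|^2\big).$$

On a simplex where $g$ takes neither of the values $u_a,u_b$, the function $\Pi g$ is affine. There $v=\Pi g$ and the integrand vanishes. On a simplex where $g$ takes a value $c\in\{u_a,u_b\}$, we have $|\Pi g-g|\le|g-c|\le h|\nabla g|$. The interpolant $v-g$ of $\Pi g-g$ is then also bounded by $h|\nabla g|$. Therefore

$$\|\Pi_hg-\Pi g\|^2\le h^2\sum_{c\in\{u_a,u_b\}}\int_{S_c}|\nabla g|^2,\qquad S_c=\{|g-c|\le h|\nabla g|\}.\tag{3.7}$$

Fix $c$ and truncate $g-c$ at a variable height:

$$b=2h|\nabla q|,\qquad \psi=\max\{-b,\min\{b,g-c\}\},\qquad A=\{|g-c|\le b\}.$$

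Then $b,\psi\in H^1(\Omega)$, $\|b\|_{H^1}\le Ch\|q\|_{H^2}$ and $|\psi|\le b$. Almost everywhere, $\nabla\psi=\nabla g$ on $A$ and $|\nabla\psi|=|\nabla b|$ off $A$. Green's formula and the trace inequality give

$$\int_A\nabla q\cdot\nabla g=-\int_\Omega\psi\,\Delta q+\int_\Gamma\psi\,\partial_\nu q-\int_{\Omega\setminus A}\nabla q\cdot\nabla\psi\le C\|q\|_{H^2}\|b\|_{H^1}\le Ch\|q\|_{H^2}^2.$$

On $A$ we use $|\nabla g|^2\le2\nabla q\cdot\nabla g+|\nabla(g-q)|^2$. On $S_c\setminus A$ we have $2|\nabla q|<|\nabla g|$, and hence $|\nabla g|\le2|\nabla(g-q)|$. By (2.4),

$$\int_{S_c}|\nabla g|^2\le2\int_A\nabla q\cdot\nabla g+4\|\nabla(g-q)\|^2\le Ch\|q\|_{H^2}^2.$$

Insert this in (3.7). $\square$

**Theorem 3.3.** *Let $\mathcal K_h=\mathcal K\cap V_h$. Under Assumptions 2.1, 2.2 and 3.1,*

$$|||u-U|||+\max_{0\le n\le N}\big(\|y^n-Y^n\|+\|p^n-P^n\|\big)\le C(h^{3/2}+k^2).$$

**Proof.** Lemma 3.2, applied to each $\hat q^n$, gives $\varepsilon\le C(h^{3/2}+k^2)$. Apply Theorem 3.1. $\square$

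This implies the estimates of [10, Theorems 3.8 and 3.9]. It removes the factor $h^{-1/s}$, as well as the assumption that the cells cut by the boundary of the active set have total measure $O(h)$.

## 4. The time condition and an example

The proofs in [10] use the inequality $(\alpha\bar u^n+B^*\bar p^n,v-\bar u^n)\ge0$ for $v\in\mathcal K$. It does not follow from the variational inequalities at $t_{n-1}$ and $t_n$, because $\Pi$ does not commute with averaging. We now determine what holds without Assumption 2.2.

In this section $\gamma=2$ for variational discretization. For piecewise linear controls $\gamma=3/2$ and Assumption 3.1 is in force. In both cases $\varepsilon\le C(h^\gamma+k^2)$.

**Proposition 4.1.** *Under Assumption 2.1, whether or not Assumption 2.2 holds,*

$$\|\hat u-\bar U\|_k+|||y-Y|||+\max_n\|p^n-P^n\|\le C(h^\gamma+k^2),\tag{4.1}$$

$$\max_n\|y^n-Y^n\|\le C\big(h^\gamma+k^2(1+\log N)\big).\tag{4.2}$$

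**Proof.** Let $D^n=k\sum_{m=1}^n\rho^m$, so that $D^0=0$ and $d_tD=\rho$. We first show that $\max_n\|D^n\|\le Ck^2$.

Write $v_j=v(jk/2)$ and $\delta^2v_j=v_{j+1}-2v_j+v_{j-1}$. For $v=(q-c)^+$, convexity and Lipschitz continuity of the positive part give $\delta^2v_j\ge-|\delta^2q_j|$. Thus $|\delta^2v_j|\le\delta^2v_j+2|\delta^2q_j|$. Telescoping gives, almost everywhere in $\Omega$,

$$\sum_{j=1}^{2N-1}|\delta^2v_j|\le|q_{2N}-q_{2N-1}|+|q_1-q_0|+2\sum_{j=1}^{2N-1}|\delta^2q_j|.\tag{4.3}$$

The right side has $L^2(\Omega)$ norm at most $Ck\|q\|_{H^2(0,T;L^2)}$. The bound on $D$ follows, because $u=u_a+(q-u_a)^+-(q-u_b)^+$ and $\rho^n=\frac12\delta^2u_{2n-1}$.

Testing (3.4) with $-d_tz^n$ and summing gives $\|d_tz\|_k\le\|\bar e+\sigma\|_k$. By (2.5) and (3.5),

$$\langle r,\bar z\rangle=\langle r+B\rho,\bar z\rangle+\langle B\bar D,d_tz\rangle\le C\varepsilon\|\bar e+\sigma\|_k.$$

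Now (3.6) yields $\|\xi\|_k+\|\bar e\|_k\le C\varepsilon$, and (4.1) follows as in Theorem 3.1.

For (4.2), let $\phi^n\in V_h$ solve (3.3) with right side $B\rho$ and $\phi^0=0$. Lemma 3.1 gives $\|e^n+\phi^n\|\le C\varepsilon$. Let $A_h$ be the operator on $V_h$ induced by $a$, and put $S=(I+\frac k2A_h)^{-1}(I-\frac k2A_h)$. Let $F^n$ be the $L^2$ projection of $BD^n$ onto $V_h$. Then $\phi^n=S\phi^{n-1}+\frac12(I+S)(F^n-F^{n-1})$, so

$$2\phi^n=(I+S)F^n-\sum_{m=1}^{n-1}S^{n-m-1}(I-S^2)F^m.$$

The operator $S$ is self-adjoint with spectrum in $[-1,1]$. Hence
$$\|S^j(I-S^2)\|\le\max_{0\le x\le1}x^j(1-x^2)\le \frac2{j+2}.$$
It follows that $\|\phi^n\|\le Ck^2(1+\log N)$, which proves (4.2). $\square$

**Corollary 4.2.** *In the setting of Proposition 4.1, let $0<\beta\le\gamma$. The estimate $|||u-U|||\le C(h^\beta+k^2)$ holds for all small $h$ and $k$ if and only if Assumption 2.2 holds.*

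**Proof.** By (4.1),

$$\big|\,|||u-U|||-\|\rho\|_k\big|\le C(h^\gamma+k^2).\tag{4.4}$$

This gives sufficiency. For necessity, let $h\to0$ and note that $\rho$ does not depend on $h$. $\square$

**Remark 4.3.** We have not removed the logarithm from (4.2) in general. It is absent if $y$ has the regularity assumed in [10] and $f\in H^2(0,T;L^2(\Omega))$. Indeed, in that case $Bu=y_t-\Delta y-f\in H^2(0,T;L^2(\Omega))$, so $\|B\rho\|_k\le Ck^2$ and (3.1) applies. If in addition $B=I$, then Assumption 2.2 itself holds.

**Example 4.1.** We take the data of [10, Example 4.2]: $\Omega=(0,1)^2$, $T=\alpha=1$, $B=I$, $u_b=-u_a=2/5$, and

$$\varphi=\sin(2\pi x_1)\sin(2\pi x_2),\qquad y=t\varphi,\qquad p=(1-t)\varphi,\qquad u=\Pi(-p).$$

The functions $f$ and $y_d$ are defined by (2.1) and (2.2). The numbered assumptions of [10] all hold. Indeed, $y$, $p$ and $y_d$ are smooth, $y_0=y_d(1)=0$, $f\in H^1(0,1;L^2)$ and $f(0)\in H_0^1$. At each time, the active set is bounded by at most four convex curves.

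On $\omega=\{1/2<\varphi<4/5\}$ we have

$$u=-\frac25+\varphi\,(t-\tau)^+,\qquad \tau=1-\frac2{5\varphi}\in\Big(\frac15,\frac12\Big).$$

For the index $n$ with $t_{n-1}\le\tau(x)<t_n$, direct calculation gives $\rho^n(x)=\frac12\varphi(x)\operatorname{dist}(\tau(x),k\mathbb Z)$. On $\omega$, the gradient of $\tau$ is bounded and the level curves of $\tau$ have length bounded below. The coarea formula therefore gives, for small $k$,

$$\|\rho\|_k^2\ge\frac k{16}\int_\omega\operatorname{dist}(\tau,k\mathbb Z)^2\,dx\ge c_1k\int_{1/5}^{1/2}\operatorname{dist}(t,k\mathbb Z)^2\,dt\ge c_2k^3,$$

with $c_1,c_2>0$. By (4.4), both discretizations satisfy $|||u-U|||\ge c_3k^{3/2}$ for some $c_3>0$ when $h\le k^2$ and $k$ is small. Thus the control estimates in [10, Theorems 3.6 and 3.8] do not hold under the numbered assumptions of that paper alone.

## 5. Conclusion

For smooth state and adjoint state, one energy identity reduces the error analysis to the quantities $\Pi_h\hat q-\Pi\hat q$ and $\bar u-\hat u$. The first vanishes for variational discretization. Under Assumption 3.1 it is $O(h^{3/2})$ for piecewise linear controls, whatever the shape of the active set. When the second is $O(k^2)$, all the estimates of [10, Theorems 3.6–3.9] follow, and this condition is necessary for the control estimates. Without it, the adjoint estimate remains valid and the nodal state estimate loses at most a logarithm.

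## References

[1] M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, *Comput. Optim. Appl.* 30 (2005) 45–61.

[2] A. Rösch, Error estimates for linear-quadratic control problems with control constraints, *Optim. Methods Softw.* 21 (2006) 121–134.

[3] R. Becker, B. Vexler, Optimal control of the convection-diffusion equation using stabilized finite element methods, *Numer. Math.* 106 (2007) 349–367.

[4] F. Gaspoz, C. Kreuzer, A. Veeser, W. Wollner, Quasi-best approximation in optimization with PDE constraints, arXiv:1904.07049 (2019).

[5] D. Meidner, B. Vexler, A priori error estimates for space-time finite element discretization of parabolic optimal control problems part II: problems with control constraints, *SIAM J. Control Optim.* 47 (2008) 1301–1329.

[6] D. Meidner, B. Vexler, A priori error analysis of the Petrov-Galerkin Crank-Nicolson scheme for parabolic optimal control problems, *SIAM J. Control Optim.* 49 (2011) 2183–2211.

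[7] T. Apel, T.G. Flaig, Crank-Nicolson schemes for optimal control problems with evolution equations, *SIAM J. Numer. Anal.* 50 (2012) 1484–1512.

[8] N. von Daniels, M. Hinze, M. Vierling, Crank-Nicolson time stepping and variational discretization of control-constrained parabolic optimal control problems, *SIAM J. Control Optim.* 53 (2015) 1182–1198.

[9] X. Luo, Y. Chen, Y. Huang, A priori error estimates of Crank-Nicolson finite volume element method for parabolic optimal control problems, *Adv. Appl. Math. Mech.* 5 (2013) 688–704.

[10] X. Zhang, J. Zhao, Y. Hou, A priori error estimates of Crank-Nicolson finite element method for parabolic optimal control problems, *Comput. Math. Appl.* 144 (2023) 274–289.

[11] M.F. Wheeler, A priori $L_2$ error estimates for Galerkin approximations to parabolic partial differential equations, *SIAM J. Numer. Anal.* 10 (1973) 723–759.

[12] L. Boccardo, T. Gallouët, Non-linear elliptic and parabolic equations involving measure data, *J. Funct. Anal.* 87 (1989) 149–169.

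[13] P. Oswald, On the boundedness of the mapping $f\to|f|$ in Besov spaces, *Comment. Math. Univ. Carolin.* 33 (1992) 57–66.

[14] G. Savaré, On the regularity of the positive part of functions, *Nonlinear Anal.* 27 (1996) 1055–1074.

[15] C. Meyer, A. Rösch, Superconvergence properties of optimal control problems, *SIAM J. Control Optim.* 43 (2004) 970–985.

[16] S.C. Brenner, L.R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, New York, 2008.
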